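# Lossless Limited Memory Adjoint Broyden on Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griewank, Schlenkrich and Walther proved that the adjoint Broyden method with exact line-search reproduces GMRES on a nonsingular system $Ax=b$, provided all update directions are kept. We show that in exact arithmetic the same iterates can be obtained by keeping $\rho_k+O(1)$ directions at step $k$. Here $\rho_k=\dim(K_k+A^\top AK_k)-k\le\min(k,n-k)$, and $K_k$ is the Krylov subspace. The dispensable directions are identified during the iteration, for every nonsingular $A$ and every $b$, without knowledge of any structure. For cyclic $b$ this number is minimal, up to an additive constant, among recurrences that generate the steps and their images from one product with $A$ per step. Our deterministic variants use adjoints. A transposed-free variant succeeds with probability one, stores $5\max_j\rho_j+O(1)$ vectors, and needs in total at most $\max_j\rho_j+1$ more products than GMRES. By contrast, a deterministic transposed-free recurrence that is valid for all nonsingular matrices must keep $k-1$ vectors, as long as $k$ and the number of products are small compared to the termination index.

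**Keywords:** quasi-Newton methods, adjoint based update, limited memory, generalized minimal residual, Arnoldi process, short recurrences, random probing

## 1 Introduction and Motivation

The main theorem of [GSW07] identifies the adjoint Broyden method on nonsingular affine systems with the classical Krylov methods. Its update directions are the Arnoldi vectors, its full steps lead to the iterates of the full orthogonalization method (FOM), and exact line-searches yield GMRES [SS86]. The method also inherits the main drawback of GMRES, since it stores at least $k$ vectors after $k$ steps. Its authors point out that old directions can be dropped or amalgamated. They report that a moving window slows convergence even on a symmetric problem, and they leave a better selection to future work.

For special matrices it is well understood that memory can be saved without changing the iterates. By the theorem of Faber and Manteuffel [FM84], a single short recurrence for all starting vectors requires $A^\top$ to be a polynomial of low degree in $A$, unless the minimal polynomial has low degree. Coupled recurrences also cover unitary and shifted unitary matrices [Gra93, JR94] and nearly symmetric ones [BR08]. The most general published results that we know of are those of Barth and Manteuffel [BM00] and of Beckermann, Mertens and Vandebril [BMV17], where $A^\top$ is a rational function of $A$ up to low rank. All these methods presuppose such a relation and are set up from knowledge of it. For general matrices there are truncation rules [dS99] and sketched least-squares solves [NT21], which give up the exact GMRES iterates.

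Here we give an amalgamation rule that is lossless for every nonsingular matrix and requires no prior information. The adjoints, which do not influence the iterates in the affine case, reveal which combinations of old directions can never be needed again. The conclusions of [GSW07, Theorem 5] then hold with $k$ replaced by $\rho_k$ in the storage count. The number $\rho_k$ is bounded on the classes just mentioned, and it can also be small for a particular $b$ alone. When it is large, our lower bounds show for cyclic $b$ that every recurrence with one product per step needs correspondingly many vectors. As in [GSW07, Theorem 5], all statements concern affine systems and exact arithmetic.

Section 2 derives the iteration, and Section 3 gives three implementations, one of them free of adjoints. The reduction to GMRES and FOM is proved in Section 4. Section 5 contains the lower bounds. Section 6 shows how finite termination survives a fixed storage limit.

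## 2 Description of the method

Let $F(x)=Ax-b$ with $A\in\mathbb R^{n\times n}$ nonsingular and $b\ne0$. We start from $x_0=0$ and write $F_k\equiv F(x_k)$. Norms are Euclidean, and

$$M\equiv A^\top A,\qquad K_k\equiv\operatorname{span}\{b,Ab,\dots,A^{k-1}b\},\qquad K_0\equiv\{0\}.$$

The termination index $\hat k$ is the first $k$ with $K_{k+1}=K_k$. We call $b$ *cyclic* if $\hat k=n$.

### Updating and Amalgamating

With the tangent option, the method of [GSW07] reads

$$A_{k-1}s_k=-\delta_kF_{k-1},\qquad x_k=x_{k-1}+\alpha_ks_k,\qquad \sigma_k=(A_{k-1}-A)s_k,\tag{1}$$

$$A_k=A_{k-1}-v_kv_k^\top(A_{k-1}-A),\qquad v_k=\pm\sigma_k/\|\sigma_k\|.\tag{2}$$

It starts from $A_{-1}=\iota I$ with $\iota\neq0$ and an update along $v_0=b/\|b\|$. The scalar $\delta_k$ allows for singular $A_{k-1}$.

For a subspace $U$ with orthogonal projector $P_U$ put

$$A[U]\equiv\iota(I-P_U)+P_UA .$$

This matrix is determined by a basis of $U$ and its image under $A^\top$. Since $A[U]-A=(I-P_U)(\iota I-A)$, the update (2) along a unit vector $v\perp U$ turns $A[U]$ into $A[U+\operatorname{span}\{v\}]$. With full memory one has $A_k=A[K_{k+1}]$. Dropping or amalgamating directions means passing to a subspace of $U$, and our task is to choose that subspace.

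### The Coupling Matrix

**Definition 1 (Coupling rank)**
*For a subspace $S\subset\mathbb R^n$ let $\rho(S)\equiv\dim(S+MS)-\dim S$. For $k\le\hat k$ let*

$$\rho_k\equiv\rho(K_k)\le\min(k,n-k),\qquad \bar\rho_k\equiv\max_{j\le k}\rho_j .$$

Let $v_0,v_1,\dots$ be any orthonormal vectors and $S_k\equiv\operatorname{span}\{v_0,\dots,v_{k-1}\}$. Denote by $P_k$ the orthogonal projector onto $S_k$ and by $N_k$ the $M$-orthogonal one. Residual minimization over $S_k$ can be carried out along the $M$-orthogonal directions $(I-N_{k-1})v_{k-1}$, as in the generalized conjugate residual method [EES83].

In this process $N_k$ is needed only on $S_k^\perp$. That restriction can be updated without any other record of the past.

**Lemma 2 (Update of the Coupling Matrix)**
*Starting from $B_0=0$ define*

$$s_k=v_{k-1}-B_{k-1}v_{k-1},\qquad c_k=As_k,\qquad B_k=\Big(B_{k-1}+\frac{s_kc_k^\top A}{\|c_k\|^2}\Big)\big(I-v_{k-1}v_{k-1}^\top\big).\tag{3}$$

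*Then $s_k$ spans the $M$-orthogonal complement of $S_{k-1}$ in $S_k$, and*

$$B_k=N_k(I-P_k),\qquad \operatorname{rank}B_k=\rho(S_k).$$

*With the exact multipliers $\alpha_k=-F_{k-1}^\top c_k/\|c_k\|^2$, the point $x_k=x_{k-1}+\alpha_ks_k$ minimizes $\|F\|$ over $S_k$.*

**Proof:** Suppose $B_{k-1}=N_{k-1}(I-P_{k-1})$, which is true for $k=1$. As $v_{k-1}\perp S_{k-1}$, we have $s_k=(I-N_{k-1})v_{k-1}\ne0$. This proves the assertion on $s_k$ and gives

$$N_k=N_{k-1}+s_kc_k^\top A/\|c_k\|^2,\qquad c_k^\top AP_{k-1}=0 .$$

Hence the first factor of $B_k$ in (3) equals $N_k(I-P_{k-1})$. Multiplication by the second factor yields $N_k(I-P_k)$.

The matrices $N_k$ and $P_kM$ have the same nullspace $(MS_k)^\perp$. Therefore

$$\operatorname{rank}B_k=\operatorname{rank}P_kM(I-P_k)=\dim\,(I-P_k)MS_k=\rho(S_k).$$

Finally, $c_1,\dots,c_k$ form an orthogonal basis of $AS_k$. By induction $F_k=F_{k-1}+\alpha_kc_k$ is orthogonal to all of them, which characterizes the minimizer. □

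### Algorithmic Specification

It remains to produce the next direction $v_k$. One orthogonalization against the residual turns out to suffice, as in the isometric Arnoldi process [Gra93, BMV17].

**Algorithm 3 (Lossless Adjoint Broyden)**

**Initialize:** Set $x_0=0$, $F_0=-b$, $v_0=b/\|b\|$, $B_0=0$ and $k=1$.

**Iterate:** Compute $s_k$ and $c_k$ from (3), and set

$$\delta_k=-\frac{F_{k-1}^\top c_k}{\|F_{k-1}\|^2},\qquad \sigma_k=-\delta_kF_{k-1}-c_k,\qquad \alpha_k=-\frac{F_{k-1}^\top c_k}{\|c_k\|^2},$$

$$x_k=x_{k-1}+\alpha_ks_k,\qquad F_k=F_{k-1}+\alpha_kc_k .$$

**Terminate:** If $\sigma_k=0$, return $x_k$.

**Update:** Set $v_k=-\sigma_k/\|\sigma_k\|$, compute $B_k$ from (3), increment $k$ and go to **Iterate**.

## 3 Compact Storage Implementation

The matrix $B_k$ is never formed. We hold it as a product whose factors have exactly $\rho(S_k)$ columns.

**Lemma 4 (Factorized Update)**
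*In the setting of Lemma 2 there are $Y_k,Z_k\in\mathbb R^{n\times\rho(S_k)}$ with*

$$B_k=Y_kZ_k^\top,\qquad Y_k^\top MY_k=I,\qquad \operatorname{range}Y_k\subset S_k,\qquad Z_k=(I-P_k)MY_k .$$

*They are obtained from empty $Y_0,Z_0$ as follows. With $v=v_{k-1}$ and $\gamma=\|c_k\|$ put*

$$g=Z_{k-1}^\top v=Y_{k-1}^\top Mv,\qquad z=A^\top c_k/\gamma-\gamma v,$$

$$\tilde Y=[\,Y_{k-1},\ s_k/\gamma\,],\qquad \tilde Z=[\,Z_{k-1}-vg^\top,\ z\,].\tag{4}$$

*Then $s_k=v-Y_{k-1}g$, and the nullspace of $\tilde Z$ has dimension at most two. If the orthonormal columns of $\Omega$ span its orthogonal complement, one may take $Y_k=\tilde Y\Omega$ and $Z_k=\tilde Z\Omega$.*

**Proof:** We use induction. The two expressions for $g$ agree because $v\perp S_{k-1}$, and the formula for $s_k$ is (3). By Lemma 2 the columns of $\tilde Y$ are $M$-orthonormal and lie in $S_k$.

Since $Av-c_k\in AS_{k-1}$ is orthogonal to $c_k$, we have $v^\top A^\top c_k=\gamma^2$. Together with $P_{k-1}A^\top c_k=0$ this gives

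$$z=(I-vv^\top)A^\top c_k/\gamma=(I-P_k)Ms_k/\gamma .$$

Consequently $\tilde Z=(I-P_k)M\tilde Y$, and (3) reads $B_k=\tilde Y\tilde Z^\top$. As $\tilde Y$ has full column rank, $\operatorname{rank}\tilde Z=\rho(S_k)$. This is also the number of columns of $\Omega$, and $\tilde Z=\tilde Z\Omega\Omega^\top$ yields $B_k=Y_kZ_k^\top$.

The matrix $Z_{k-1}$ has full column rank. The correction $vg^\top$ lowers its rank by at most one, and one column is appended. So the nullity of $\tilde Z$ is at most two. □

In particular $\rho(S_k)$ changes by at most one per step. The matrix $\Omega$ can be taken from a product of at most two Householder reflections. Applying it therefore costs $O(n)$ operations per column.

### Step calculation variants

A step requires the vector $g$ and the nullspace of $\tilde Z$. We give three ways of obtaining them, which parallel the three variants in [GSW07].

**(0) Stored adjoints.** Keep $Y_k$, $Z_k$ and $\Gamma_k=Z_k^\top Z_k$. The nullspace of $\tilde Z$ is that of

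$$\tilde Z^\top\tilde Z=\begin{bmatrix}\Gamma_{k-1}-gg^\top&h\\ h^\top&z^\top z\end{bmatrix},\qquad h=Z_{k-1}^\top z,\tag{5}$$

and $\Gamma_k=\Omega^\top\tilde Z^\top\tilde Z\Omega$.

**(1) Minimal storage.** Keep only $Y_k$ and $\Gamma_k$. Use (5) with $g=Y_{k-1}^\top Mv$ and $h=Y_{k-1}^\top Mz$.

**(2) Transposed-free.** Keep $Y_k$, $C_k=AY_k$ and $T_k=P_kMY_k$. From the single product $a=Av$ compute

$$g=C_{k-1}^\top a,\qquad c_k=a-C_{k-1}g,\qquad \tilde C=[\,C_{k-1},\ c_k/\gamma\,],\qquad \tilde T=[\,T_{k-1}+vg^\top,\ \gamma v\,].$$

Keep also a matrix $\Theta$ of independent standard Gaussian probe vectors, together with $A\Theta$. Append a new probe whenever $\Theta$ has fewer columns than $\tilde C$. Determine $\Omega$ from the nullspace of the small matrix

$$(A\Theta)^\top\tilde C-\Theta^\top\tilde T,\tag{6}$$

and set $C_k=\tilde C\Omega$ and $T_k=\tilde T\Omega$.

Detecting rank by Gaussian probes is a standard device [HMT11]. Here the probes are applied to a matrix of adjoints that is never evaluated. Keeping $T_k$ allows new probes to be introduced after old directions have been discarded.

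**Lemma 5 (Correctness and Cost)**
*Let $v_0,v_1,\dots$ be a fixed orthonormal sequence. Variants (0) and (1) carry out the update of Lemma 4, and variant (2) does so at all steps with probability one. With $r=\rho(S_{k-1})+1$ and $\bar r=\max_{j<k}\rho(S_j)+1$, step $k$ has the following requirements.*

| Variant | Vectors of length $n$ | Products with $A$ | Products with $A^\top$ |
|---|---|---|---|
| (0) | $2r+O(1)$ | 1 | 1 |
| (1) | $r+O(1)$ | 3 | 3 |
| (2) | $3r+2\bar r+O(1)$ | 1, plus $\bar r$ in steps $1,\dots,k$ together | 0 |

*In addition, variants (0) and (1) need $O(r^2)$ scalars and $O(nr+r^3)$ operations. For variant (2) the same holds with $\bar r$ in place of $r$.*

**Proof:** Formula (5) follows from (4), $Z_{k-1}^\top v=g$ and $z\perp v$. Since $z\perp S_k$, we also have $Z_{k-1}^\top z=Y_{k-1}^\top Mz$. This justifies variants (0) and (1). The first evaluates $As_k$ and $A^\top c_k$, and the second also $Mv$ and $Mz$.

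In variant (2) we have $\tilde C=A\tilde Y$ and $\tilde T=P_kM\tilde Y$. Hence $\tilde Z=A^\top\tilde C-\tilde T$, and (6) equals $\Theta^\top\tilde Z$. The subspace $\operatorname{range}B_k^\top$ has dimension $\rho(S_k)$ and does not depend on the probes. With probability one, the projections of the first $\rho(S_k)$ probes onto it form a basis of it, simultaneously for the at most $n$ values of $k$.

Assume this event and suppose that the earlier steps were correct. Then $\operatorname{range}\tilde Z=\operatorname{range}B_k^\top$, and $\Theta$ has $\bar r\ge r\ge\rho(S_k)$ columns. So $\Theta^\top$ is injective on the range of $\tilde Z$, and (6) has the same nullspace as $\tilde Z$. Correctness follows by induction.

The matrix (6) arises from $\Theta^\top Z_{k-1}$, known from the previous step, by a rank-one correction, one new column and at most one new row. This costs $O(n\bar r)$ operations. The cubic terms account for the small nullspace computations, and the other counts can be read off from the formulas. □

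## 4 Reduction to GMRES/FOM with Limited Memory

We can now state the main theorem. Parts (i) to (iv) correspond to those of [GSW07, Theorem 5]. Part (v) identifies the iteration as an adjoint Broyden method with amalgamation, and part (vi) gives its memory.

**Theorem 6** *Let $A$ be nonsingular and $b\ne0$, and apply Algorithm 3 in exact arithmetic. The following holds for variants (0) and (1), and with probability one for variant (2).*

*(i) The vectors $v_0,\dots,v_{\hat k-1}$ are the Arnoldi vectors, and the $\|\sigma_k\|$ are the subdiagonal entries of the Hessenberg matrix.*

*(ii) The algorithm stops at $k=\hat k$, where $\delta_{\hat k}\ne0$ and $x_{\hat k}=x_{\hat k-1}+s_{\hat k}/\delta_{\hat k}=A^{-1}b$.*

*(iii) The $k$-th FOM iterate exists exactly if $\delta_k\neq0$, and then it equals $x_{k-1}+s_k/\delta_k$.*

*(iv) Each $x_k$ is the $k$-th iterate of unrestarted GMRES.*

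*(v) For $k<\hat k$ let $U_k\equiv\operatorname{range}B_k+\operatorname{span}\{v_k,F_k\}$. Then $\dim U_k\le\rho_k+2$, and for $1\le k<\hat k$*

$$v_k\perp U_{k-1},\qquad U_k\subset U_{k-1}+\operatorname{span}\{v_k\}.$$

*For $1\le k\le\hat k$ and every subspace $U$ with $U_{k-1}\subset U\subset K_k$, the relations (1) hold with $A_{k-1}=A[U]$.*

*(vi) At step $k$ the three variants store at most $2\rho_k+O(1)$, $\rho_k+O(1)$ and $5\bar\rho_k+O(1)$ vectors, respectively, and $O(1+\bar\rho_k^{\,2})$ further scalars. Variant (2) reaches $x_k$ with at most $k+\bar\rho_k+1$ products with $A$ and none with $A^\top$.*

**Proof:** We first analyze Algorithm 3 with the exact matrices $B_k$. Suppose that $k\le\hat k$ and that $v_0,\dots,v_{k-1}$ are the Arnoldi vectors, which is true for $k=1$. Then $S_j=K_j$ for $j\le k$, and Lemma 2 gives (iv) up to step $k$.

The residual $F_{k-1}$ has the form $p(A)b$ with $p(0)=-1$ and $\deg p<k\le\hat k$. It is therefore a nonzero element of $K_k$. It is orthogonal to $AK_{k-1}$, which is a hyperplane in $K_k$. By Lemma 2 the vector $c_k$, and hence $P_kc_k$, is orthogonal to the same hyperplane. Thus $P_kc_k$ is a multiple of $F_{k-1}$, and the definition of $\delta_k$ gives

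$$P_kc_k=-\delta_kF_{k-1},\qquad -\sigma_k=(I-P_k)c_k=(I-P_k)Av_{k-1}.\tag{7}$$

The last equality holds because $Av_{k-1}-c_k\in AK_{k-1}\subset K_k$. So $-\sigma_k$ is the next Arnoldi vector before normalization, and it vanishes exactly for $k=\hat k$. This completes the induction and proves (i) and (iv).

For $k=\hat k$ we have $0\neq c_k=-\delta_kF_{k-1}$. Hence $\delta_k\ne0$, $\alpha_k=1/\delta_k$ and $F_k=0$, which is (ii).

The FOM iterate exists exactly if $P_kA$ is nonsingular on $K_k$. Any $s\in K_k$ with $P_kAs=0$ satisfies $As\perp AK_{k-1}$ and is thus a multiple of $s_k$. By (7), singularity is therefore equivalent to $\delta_k=0$. If $\delta_k\neq0$, the point $x_{k-1}+s_k/\delta_k\in K_k$ has the residual $-\sigma_k/\delta_k\perp K_k$. This proves (iii).

The dimension bound in (v) follows from Lemma 2. Moreover $U_{k-1}\subset K_k$, so that $v_k\perp U_{k-1}$. By (3),

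$$s_k\in U_{k-1},\qquad \operatorname{range}B_k\subset\operatorname{range}B_{k-1}+\operatorname{span}\{s_k\}\subset U_{k-1}.$$

Since also $F_k\in\operatorname{span}\{F_{k-1},v_k\}$, the asserted inclusion holds. Now let $U_{k-1}\subset U\subset K_k$. Then $s_k$ and $F_{k-1}$ lie in $U$, while $\sigma_k\perp U$. From $c_k=-\delta_kF_{k-1}-\sigma_k$ we obtain

$$A[U]s_k=P_Uc_k=-\delta_kF_{k-1},\qquad (A[U]-A)s_k=\sigma_k ,$$

which completes (v).

Finally, the Arnoldi sequence is determined by $A$ and $b$, so Lemma 5 applies to it. By induction over the steps, each variant generates this sequence and the correct factors, in the case of variant (2) with probability one. The counts in (vi) follow from Lemma 5 and $|\rho_k-\rho_{k-1}|\le1$. □

For $U=U_{k-1}$, part (v) says that each iteration consists of an adjoint Broyden step, the update (2), and an amalgamation down to $U_k$. If $A[U_{k-1}]$ is singular, formula (3) selects the step.

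For $U=K_k$ we recover the full memory method. Any solution of $A[K_k]s=-\delta F_{k-1}$ lies in $K_k$ and satisfies $As\perp AK_{k-1}$, so it is a multiple of $s_k$.

The arbitrary multipliers allowed in [GSW07] cost one more vector. For any other current point $x'\in K_{k-1}$ put $s'=s_k+\delta_k(x_{k-1}-x')$. Since $A[K_k]$ agrees with $A$ on $K_{k-1}$, we get $A[K_k]s'=-\delta_kF(x')$ and $(A[K_k]-A)s'=\sigma_k$.

### Illustration

The known structured classes are handled without being declared. Let $p$ and $q\neq0$ be polynomials of degree at most $d$. Then

$$\rho_k\le d+\operatorname{rank}\big(Mq(A)-p(A)\big),$$

which is the observation behind [BM00] in our notation. Indeed, for $k>d$ the subspace $q(A)K_{k-d}$ has codimension $d$ in $K_k$, and $M$ maps it into $K_k+\operatorname{range}(Mq(A)-p(A))$.

If $A^\top-A$ has rank $\ell$, then $M-A^2=(A^\top-A)A$ gives $\rho_k\le\ell+2$. For the symmetric Poisson problem, on which the moving window of [GSW07] lost the GMRES iterates, we thus have $\rho_k\le2$. For the cyclic shift considered there, $M=I$ and $B_k=0$ throughout.

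No such identity is necessary, however. Suppose that in some unknown orthonormal basis $b$ is the first basis vector and $A$ is an unreduced Hessenberg matrix with $w$ arbitrary superdiagonals. Then $M$ has $w+1$ superdiagonals, and $\rho_k\le w+1$.

## 5 Lower Bounds on the Memory

We compare Algorithm 3 with all methods that build their steps from $b$ by linear combinations and one product with $A$ per step.

**Definition 7 (Recurrence)**
*A recurrence is a sequence of subspaces with $\mathcal R_0=\operatorname{span}\{b\}$ and*

$$\mathcal R_j\subset\mathcal R_j^+\equiv\mathcal R_{j-1}+\operatorname{span}\{Ay_j\}\quad\text{for some}\quad y_j\in\mathcal R_{j-1}.$$

*Its width after step $k$ is $\dim\mathcal R_k$. With the steps $s_j$ of Algorithm 3, it is weakly exact up to step $l$ if $s_j\in\mathcal R_j^+$ for all $j\le l$. It is exact up to step $l$ if in addition $As_j\in\mathcal R_j^+$ for these $j$.*

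Here $\mathcal R_j$ is the span of the vectors carried into the next step. Products and storage that serve only to compute coefficients are not charged. The definition excludes regenerating discarded vectors by extra products.

If GMRES does not stagnate, then $s_j$ and $As_j$ are multiples of $x_j-x_{j-1}$ and $F_j-F_{j-1}$. In that case every recurrence that carries the GMRES iterates is weakly exact, and it is exact if it also carries the residuals. Algorithm 3 is an exact recurrence with $y_j=s_j$ and $\mathcal R_j=U_j+\operatorname{span}\{x_j\}$ for $j<\hat k$. Its width is at most $\rho_j+3$.

The next lemma adapts a principle of realization theory [DV98], by which off-diagonal ranks bound the dimension of the state.

**Lemma 8 (Width and Off-diagonal Rank)**
*Let $A$ be nonsingular, $k<l\le\hat k$, and $\rho_{k,l}\equiv\operatorname{rank}\,(P_l-P_k)MP_k$, where $P_j$ projects onto $K_j$. A recurrence that is exact up to step $l$ has $\dim\mathcal R_k\ge\rho_{k,l}-1$. A weakly exact one has $2\dim\mathcal R_k\ge\rho_{k,l}-1$.*

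**Proof:** Let $\mathcal V=\operatorname{span}\{v_k,\dots,v_{l-1}\}$ and $\mathcal S=\operatorname{span}\{s_{k+1},\dots,s_l\}$. The latter is the $M$-orthogonal complement of $K_k$ in $K_l$, so $\mathcal S=(I-N_k)\mathcal V$. Since $N_k$ and $P_kM$ have the same nullspace,

$$\dim(\mathcal S+\mathcal V)=\dim\mathcal V+\dim N_k\mathcal V=l-k+\rho_{k,l}.$$

The space $\mathcal S+A\mathcal S+\operatorname{span}\{F_k,v_k\}$ contains $F_k,\dots,F_l$. Hence it contains $\sigma_{k+1},\dots,\sigma_l$ and therefore $\mathcal S+\mathcal V$. If $l<\hat k$, it also contains $v_l\notin K_l$. If $l=\hat k$, then $F_l=0$, so that $F_k\in A\mathcal S$. In both cases

$$\dim(\mathcal S+A\mathcal S)\ge l-k+\rho_{k,l}-1.\tag{8}$$

Put $w=\dim\mathcal R_k$, $\mathcal Y=\operatorname{span}\{y_{k+1},\dots,y_l\}$ and $\mathcal G=\mathcal R_k+A\mathcal Y$. By induction $\mathcal G$ contains $\mathcal R_j^+$ for $k<j\le l$, and thus it contains $\mathcal Y$. Moreover,

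$$\dim\mathcal G\le w+\dim\mathcal Y\le w+l-k .$$

For an exact recurrence $\mathcal S+A\mathcal S\subset\mathcal G$, and (8) gives the first bound. For a weakly exact one $\mathcal S+A\mathcal S\subset\mathcal G+A\mathcal G$. As $\mathcal Y$ and $A\mathcal Y$ both lie in $\mathcal G$,

$$\dim(\mathcal G+A\mathcal G)\le2\dim\mathcal G-\dim\mathcal Y\le2w+l-k,$$

and (8) gives the second bound. □

Call a method *reliable near $A$* if it is deterministic and, for the given $b$, generates a recurrence that is exact up to termination for all matrices in some neighborhood of $A$.

**Theorem 9** *Let $A$ be nonsingular and $1\le k\le\hat k-2$.*

*(i) If $b$ is cyclic, every recurrence that is exact up to termination has width at least $\rho_k-1$ after step $k$, even if it is designed with full knowledge of $A$.*

*(ii) Let $b$ be arbitrary and let a method be reliable near $A$. Suppose that up to the end of step $k$ it accesses $A$ only through products $Au$ and $A^\top u$ with $u\in K_{k+1}$. Then its width after step $k$ is at least $\rho_k-1$.*

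*(iii) Let a method be reliable near $A$. Suppose that up to the end of step $k$ it accesses $A$ only through products $Au$ with $u$ in a subspace $Q$, where*

$$K_k\subset Q,\qquad K_{\hat k}\not\subset Q,\qquad \dim Q<n-k .$$

*Then its width after step $k$ is at least $k-1$.*

*With weak exactness in place of exactness, all three bounds hold after division by two.*

**Proof:** Part (i) is Lemma 8 with $l=n$, since $\rho_{k,n}=\rho_k$.

For (ii) and (iii) we construct a matrix $A'$ that agrees with $A$ in all products evaluated so far, and an index $l>k$, such that

$$\dim K_l(A')=l,\qquad \rho_{k,l}(A')\ge r.\tag{9}$$

Here $r=\rho_k$ in (ii) and $r=k$ in (iii). The matrix $A'$ is allowed to be singular.

To see that this suffices, let $X_j=[b,Ab,\dots,A^{j-1}b]$. If $X_l$ has full column rank, then

$$k+\rho_{k,l}=\operatorname{rank}\,X_l^\top[X_k,\ MX_k].$$

Along the line $A+t(A'-A)$, condition (9) is therefore implied by the nonvanishing of two minors. These are polynomials in $t$ that do not vanish at $t=1$. So (9) holds for all sufficiently small $t\ne0$, for which the matrix is nonsingular and close to $A$. On such a matrix the method receives the same answers as on $A$ and arrives at the same $\mathcal R_k$. Lemma 8 then gives the bound.

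For (ii), let $\mathcal L=K_{k+2}+MK_k$ and $l=\dim\mathcal L$. Extend $v_0,\dots,v_{k+1}$ to an orthonormal basis of $\mathcal L$ and then of $\mathbb R^n$. In this basis, replace the diagonal block of $A$ belonging to $K_{k+1}^\perp$ by the matrix with ones on the subdiagonal and zeros elsewhere. The result $A'$ satisfies $A'u=Au$ and $A'^\top u=A^\top u$ on $K_{k+1}$. It is an unreduced Hessenberg matrix, so that $K_l(A')=\mathcal L$. Since $A'^\top A'K_k=MK_k\subset\mathcal L$, we obtain $\rho_{k,l}(A')=\rho_k$.

For (iii), let $j$ be the largest index with $K_j\subset Q$. Then $k\le j<\hat k$ and $v_j\notin Q$. Choose orthonormal vectors $u_1,\dots,u_k$ orthogonal to $Q+\operatorname{span}\{v_j\}$, and put $u_{k+1}=0$. Let $A'$ be any matrix with

$$A'=A\ \text{ on }Q,\qquad A'v_j=u_1,\qquad A'u_i=u_{i+1}+c_i\quad(1\le i\le k).$$

All these $c_i$ lie in $K_{j+1}$. For $l=j+1+k$ we therefore have $K_l(A')=K_{j+1}+\operatorname{span}\{u_1,\dots,u_k\}$. The $u_i$ are orthogonal to $K_{j+1}$, and for $1\le i,i'\le k$

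$$u_i^\top A'^\top A's_{i'}=(u_{i+1}+c_i)^\top c_{i'}=c_i^\top c_{i'} .$$

These numbers form a nonsingular diagonal matrix. As $s_{i'}\in K_k$, it follows that $\rho_{k,l}(A')=k$. □

In the situations (i) and (ii), the width of Algorithm 3 thus exceeds the least possible one by at most four. In (ii) we have $l\le k+\rho_k+2$. A method that keeps too little therefore fails on some nearby matrix within $\rho_k+2$ further steps.

A subspace $Q$ as in (iii) exists whenever fewer than $\hat k-2k$ products have been evaluated. That bound applies even to symmetric or orthogonal $A$, because deterministic forward products cannot certify the structure. So the savings in Theorem 6 require either adjoints or randomization, and each of the two is sufficient.

## 6 Fixed Storage Limit

If $\rho_k$ outgrows the available memory, Theorem 9 shows under its hypotheses that the GMRES steps must be given up. Finite termination can still be retained, because Lemma 2 holds for any orthonormal sequence. The continuation below is a deflated conjugate gradient iteration [SYEG00] for the normal equations, in which the deflation space is represented only through $B_k$.

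**Corollary 10** *Let $A$ be nonsingular with condition number $\kappa$, and let $m\ge0$ be an integer. Run variant (0) or (1) in exact arithmetic. If there is a first index $k_0<\hat k$ with $\rho_{k_0}=m+1$, use $v_k=A^\top F_k/\|A^\top F_k\|$ for all $k\ge k_0$ and stop when $F_k=0$. Then $\operatorname{rank}B_k\le m+2$ throughout, each $x_k$ minimizes $\|F\|$ over the span of all steps taken, and $A^{-1}b$ is reached in at most $n$ steps. After the switch,*

$$\|F_{k_0+j}\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^j\|F_{k_0}\| .$$

**Proof:** If there is no switch, Theorem 6 applies. Otherwise let $k\ge k_0$. From $F_k\perp AS_k$ we get $A^\top F_k\perp S_k$, so the $v_k$ remain orthonormal as long as $F_k\ne0$. Lemma 2 gives the minimization property, and termination follows because there are at most $n$ such vectors.

Let $\mathcal L_k=S_k+MS_k+\operatorname{span}\{A^\top b\}$. Since $A^\top F_k=Mx_k-A^\top b\in\mathcal L_k$, we have $\mathcal L_{k+1}=\mathcal L_k+\operatorname{span}\{Mv_k\}$. Hence

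$$\rho(S_k)\le\dim\mathcal L_k-k\le\dim\mathcal L_{k_0}-k_0\le m+2 .$$

Let $\Pi$ be the orthogonal projector onto $(AS_{k_0})^\perp$ and $E=\Pi AA^\top\Pi$. For $k\ge k_0$ we have $F_k=\Pi F_k$, and $\Pi Av_k$ is a nonzero multiple of $EF_k$. Thus $F_{k_0+j}$ is the shortest vector in

$$F_{k_0}+E\operatorname{span}\{F_{k_0},\dots,F_{k_0+j-1}\}.$$

These $j$ residuals are linearly independent, since their images under $A^\top$ are orthogonal. By induction they span the $j$-th Krylov subspace of $E$ and $F_{k_0}$. On the range of $\Pi$ the eigenvalues of the symmetric matrix $E$ lie in $[\|A^{-1}\|^{-2},\|A\|^2]$. The Chebyshev polynomial for this interval gives the estimate. □

The gradient can be updated as $A^\top F_k=A^\top F_{k-1}+\alpha_kA^\top c_k$, so the switch costs one extra adjoint in total.

## 7 Conclusion and Outlook

On nonsingular affine systems, the equivalence of adjoint Broyden with Arnoldi, FOM and GMRES persists when only $\rho_k+O(1)$ directions are retained. These directions can be found during the iteration, from adjoints or from a few random forward products. Under the hypotheses of Theorem 9(i) or (ii), no exact recurrence improves on their number by more than a constant. This includes the case $\rho_k=k$, in which nothing is saved.

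The nullspace decisions in Section 3 are exact rank decisions, and we have neither analyzed round-off nor run experiments. Related short recurrences are known to be sensitive to it [ESS+12]. For floating point arithmetic and for varying Jacobians, the singular values of $\tilde Z$ suggest an order in which to discard directions. How much convergence is lost by discarding a small nonzero singular value remains open.

## References

[BM00] T. Barth and T. Manteuffel. Multiple recursion conjugate gradient algorithms. Part I: Sufficient conditions. *SIAM J. Matrix Anal. Appl.*, 21:768–796, 2000.

[BMV17] B. Beckermann, C. Mertens, and R. Vandebril. On a fast Arnoldi method for BML-matrices. arXiv:1702.00671, 2017.

[BR08] B. Beckermann and L. Reichel. The Arnoldi process and GMRES for nearly symmetric matrices. *SIAM J. Matrix Anal. Appl.*, 30:102–120, 2008.

[dS99] E. de Sturler. Truncation strategies for optimal Krylov subspace methods. *SIAM J. Numer. Anal.*, 36:864–889, 1999.

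[DV98] P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.

[EES83] S. C. Eisenstat, H. C. Elman, and M. H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. *SIAM J. Numer. Anal.*, 20:345–357, 1983.

[ESS+12] M. Embree, J. A. Sifuentes, K. M. Soodhalter, D. B. Szyld, and F. Xue. Short-term recurrence Krylov subspace methods for nearly Hermitian matrices. *SIAM J. Matrix Anal. Appl.*, 33:480–500, 2012.

[FM84] V. Faber and T. Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. *SIAM J. Numer. Anal.*, 21:352–362, 1984.

[Gra93] W. B. Gragg. Positive definite Toeplitz matrices, the Arnoldi process for isometric operators, and Gaussian quadrature on the unit circle. *J. Comput. Appl. Math.*, 46:183–198, 1993.

[GSW07] A. Griewank, S. Schlenkrich, and A. Walther. Adjoint Broyden a la GMRES. MATHEON Preprint 413, 2007.

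[HMT11] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288, 2011.

[JR94] C. Jagels and L. Reichel. A fast minimal residual algorithm for shifted unitary matrices. *Numer. Linear Algebra Appl.*, 1:555–570, 1994.

[NT21] Y. Nakatsukasa and J. A. Tropp. Fast & accurate randomized algorithms for linear systems and eigenvalue problems. arXiv:2111.00113, 2021.

[SS86] Y. Saad and M. H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM J. Sci. Statist. Comput.*, 7:856–869, 1986.

[SYEG00] Y. Saad, M. Yeung, J. Erhel, and F. Guyomarc'h. A deflated version of the conjugate gradient algorithm. *SIAM J. Sci. Comput.*, 21:1909–1926, 2000.
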